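\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.45cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bfseries A note on minimal intersections\\ of symmetric and unitarily invariant balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study how small the volume of $K\cap tL$ can be in high dimensions if $K$ and $L$ are volume-normalized unit balls of arbitrary symmetric norms on $\IR^n$, or of arbitrary unitarily invariant norms on self-adjoint matrices. In both settings we find the optimal exponential rate for each fixed $t\ge1$. It is attained by the cross-polytope and the cube, and by the trace and operator norm balls, respectively. For vectors we also show that the minimal volume tends to $\exp(-e^{-x})$ at $t=(\log n+x)/e$. For matrices it tends to $0$ if $t<\sqrt e$ and to $1$ if $t>\sqrt e$. Its limit at $t=\sqrt e$ is left open.
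\end{abstract}

\section{Introduction}

Two high-dimensional convex bodies of volume one can be compared by asking how far one of them must be dilated before it covers most of the other. A natural class for this question consists of the unit balls of \emph{symmetric} norms, that is, of norms $\|\cdot\|_X$ on $\IR^n$ which are invariant under permutations and sign changes of the coordinates. We put
\[
\B_X^n:=\{z\in\IR^n\colon\|z\|_X\le1\}\qquad\text{and}\qquad\D_X^n:=\vol_n(\B_X^n)^{-1/n}\B_X^n,
\]
and use the index $p$ for the $\ell_p$-norm. Schechtman and Schmuckenschl\"ager \cite{SS91} proved that for $p\ne q$ and $q<\infty$ the limit of $\vol_n(\D_p^n\cap t\D_q^n)$ jumps from $0$ to $1$ at a finite value of $t$. Such thresholds were later found for Orlicz balls \cite{KP21} and Lorentz balls \cite{KPS25,MP26}, and \cite{MP26} also gives exponential rates below the threshold. Sonnleitner and Th\"ale \cite[Theorem 2]{ST23} showed that for $q=\infty$ the dilation has to grow like $(\log n)^{1/p}$. The most extreme case of their result reads as follows.

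\begin{proposition}[Sonnleitner/Th\"ale]\label{prop:ST}
For $t>0$,
\[
\lim_{n\to\infty}\vol_n\big(\D_1^n\cap t(\log n)\D_\infty^n\big)=
\begin{cases}0&\colon t<e^{-1}\\ e^{-1}&\colon t=e^{-1}\\ 1&\colon t>e^{-1}.\end{cases}
\]
\end{proposition}

We ask whether other symmetric norms can have a smaller intersection, and therefore consider
\[
I_n(t):=\inf_{X,Y}\vol_n(\D_X^n\cap t\D_Y^n).
\]
The infimum runs over all pairs of symmetric norms on $\IR^n$, so the norms may depend on $n$ in any way. Our first result says that no pair does better than $(\ell_1,\ell_\infty)$, either on the exponential scale or in the critical window.

\begin{theorem}\label{thm:vec}
\begin{itemize}
\item[(a)] For every $t\ge1$,
\[
\lim_{n\to\infty}I_n(t)^{1/n}=v(t):=\min_{0\le\lambda\le1}\exp\Big(-\int_0^1\log\Big(\lambda eu+\frac{1-\lambda}{t}\Big)\dd u\Big).
\]
\item[(b)] For every $x\in\IR$,
\[
\lim_{n\to\infty}I_n\Big(\frac{\log n+x}{e}\Big)=\exp(-e^{-x}).
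\]
\end{itemize}
Both limits are attained by $X=\ell_1$, $Y=\ell_\infty$.
\end{theorem}

In particular, the critical volume $e^{-1}$ in Proposition \ref{prop:ST} is an asymptotic lower bound for all pairs of symmetric norms at that dilation.

We turn to the non-commutative setting. For $\beta\in\{1,2,4\}$ let $H_n(\mathbb F_\beta)$ be the space of self-adjoint $n\times n$ matrices with real, complex or quaternionic entries. It has real dimension $d_n=\beta n(n-1)/2+n$, and its Lebesgue measure is denoted by $\vol_{\beta,n}$. By a unitarily invariant norm we mean one of the form $\|A\|_X:=\|\lambda(A)\|_X$, where $X$ is a symmetric norm and $\lambda(A)$ is the non-increasing vector of eigenvalues. We write $\B_{X,\beta}^n$ for the unit ball and $\D_{X,\beta}^n$ for its dilate of volume one, and set
\[
I_{n,\beta}(t):=\inf_{X,Y}\vol_{\beta,n}(\D_{X,\beta}^n\cap t\D_{Y,\beta}^n).
\]

For Schatten balls with finite exponents the thresholds are due to Kabluchko, Prochno and Th\"ale \cite{KPT20}. In \cite[Theorem 3]{ST23} it was shown for $\beta=2$ that the pair $(2,\infty)$ has the finite threshold $e^{1/4}$, so that the logarithm of the classical case disappears. The value $e^{1/(2p)}$ was predicted there for the pair $(p,\infty)$. Wang and Zeng \cite{WZ26} have since obtained this value, together with the exponential rates for all pairs of Schatten balls. The next theorem shows that a bounded dilation suffices for \emph{all} pairs of unitarily invariant norms, and it gives the best constant and the best rate below it.

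\begin{theorem}\label{thm:mat}
Let $\beta\in\{1,2,4\}$.
\begin{itemize}
\item[(a)] For $1\le t\le\sqrt e$,
\[
\lim_{n\to\infty}I_{n,\beta}(t)^{1/d_n}=w(t):=t\exp\Big(-\frac12\Big(2-\frac{\sqrt e}{t}\Big)^2\Big),
\]
and this limit is attained by the trace norm $X=\ell_1$ and the operator norm $Y=\ell_\infty$.
\item[(b)] We have
\[
\lim_{n\to\infty}I_{n,\beta}(t)=\begin{cases}0&\colon 0<t<\sqrt e\\ 1&\colon t>\sqrt e.\end{cases}
\]
\end{itemize}
\end{theorem}

\begin{remark}
Dilations $t<1$ are covered by the identities $I_n(t)=t^nI_n(1/t)$ and $I_{n,\beta}(t)=t^{d_n}I_{n,\beta}(1/t)$. Some approximate values of the two rates are listed below.
\begin{center}
\begin{tabular}{c|c|c|c|c}
&$t=1$&$t=1.2$&$t=1.4$&$t=\sqrt e$\\ \hline
$v(t)$&$0.8985$&$0.9481$&$0.9725$&$0.9870$\\
$w(t)$&$0.9402$&$0.9864$&$0.9984$&$1$
\end{tabular}
\end{center}
\end{remark}

\begin{remark}
The contribution of both theorems lies in the lower bounds. For the single pair $(1,\infty)$ the Gumbel law goes back to \cite{KPT19}, and the rate $w(t)$ is a case of \cite[Theorem 1.1]{WZ26}. For general norms, the estimates of volume radii up to absolute constants in \cite{Sch82} lead to bounds of the form $I_n(1)\ge c^n$ and $I_{n,\beta}(1)\ge c^{d_n}$. They give neither the optimal $c$ nor convergence to $1$ at any dilation.
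\end{remark}

\begin{remark}
The exceptional sets in our proofs do not depend on $Y$. Hence part (b) of either theorem stays true if the second ball is replaced by the intersection of all volume-normalized balls of the class.
\end{remark}

Theorem \ref{thm:mat} does not give the limit of $I_{n,\beta}(\sqrt e)$. Our formula for the volume radius of a general ball has relative error $O(n^{-1/2}\log n)$, whereas the fluctuations found in \cite{ST23} have order $n^{-2/3}$. The critical volume obtained there is $F_2(0)^2$, where $F_\beta$ denotes the Tracy--Widom distribution function. Together with Theorem \ref{thm:vec}(b) this suggests the following statement, which we do not prove.

\begin{conjecture}
For $\beta\in\{1,2,4\}$ we have $\lim_{n\to\infty}I_{n,\beta}(\sqrt e)=F_\beta(0)^2$.
\end{conjecture}

Section \ref{sec:frame} solves two extremal problems for functions of one variable. We reduce Theorem \ref{thm:vec}(a) to the first of them in Section \ref{sec:vec}, where part (b) is proved as well. In Section \ref{sec:mat} we reduce Theorem \ref{thm:mat} to the second.

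\section{A general framework}\label{sec:frame}

Throughout, $n$ is large, $c,C>0$ denote absolute constants, and all error terms are uniform in the norms. Let $z^*$ be the non-increasing rearrangement of $(|z_i|)_i$ and $\|z\|_{(k)}:=z_1^*+\dots+z_k^*$. We often use Ky Fan's dominance principle \cite[Chapter IV]{Bha97}: if $\|z\|_{(k)}\le\|z'\|_{(k)}$ for all $k$, then $\|z\|_X\le\|z'\|_X$ for every symmetric norm.

In both settings a ball will be encoded by a \emph{quasi-concave} function. This is a function $f\colon(0,1]\to(0,\infty)$ such that $f$ is non-decreasing and $f(s)/s$ is non-increasing. Equivalently, $\log f$ is locally Lipschitz with $0\le(\log f)'\le1/s$. We denote this class by $\cQ$. For $f\in\cQ$ and $m\ge2$,
\begin{equation}\label{eq:riemann}
0\le\int_0^1\log\frac{f(\lceil ms\rceil/m)}{f(s)}\dd s\le\int_0^1\log\frac{\lceil ms\rceil}{ms}\dd s=O\Big(\frac{\log m}{m}\Big).
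\end{equation}
A vector $a\in(0,\infty)^m$ is called quasi-concave if $a_j$ is non-decreasing and $a_j/j$ is non-increasing. In this case the piecewise linear function $f_a$ through $(0,0)$ and the points $(j/m,a_j)$ belongs to $\cQ$.

The first inequality will be used for vectors.

\begin{lemma}\label{lem:vec1d}
Let $f,g\in\cQ$ satisfy $\int_0^1\log f\le0$ and $\int_0^1\log g\le0$. Then, for $t\ge1$ and $\lambda\in[0,1]$,
\[
\int_0^1\log\Big(\lambda f+\frac{1-\lambda}{t}g\Big)\le-\log v(t).
\]
\end{lemma}

\begin{proof}
Put $\Gamma(A,B):=\int_0^1\log(Aeu+B)\dd u$. Then $-\log v(t)$ is the maximum of $\Gamma(A,B)$ over $A,B\ge0$ with $A+tB\le1$, and it is at least $\Gamma(1,0)=0$. We may assume $0<\lambda<1$ and $\int\log f=\int\log g=0$. The function $D:=\log(g/f)$ has mean zero and $|D'(u)|\le1/u$. We have to bound $\int\phi(D)$ for the convex function $\phi(z):=\log(\lambda+(1-\lambda)e^z/t)$.

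Let $\phi^*$ be its Legendre transform, $\theta:=\phi'(D)$ and $\Theta(u):=\int_0^u\theta-u\int_0^1\theta$. Integration by parts gives
\[
\int_0^1\phi(D)=\int_0^1\big(\theta D-\phi^*(\theta)\big)\le\int_0^1\Big(\frac{|\Theta(u)|}{u}-\phi^*(\theta(u))\Big)\dd u.
\]
Where $\Theta=0$, the last integrand is at most $\phi(0)\le0$. Let $(u_0,u_1)$ be a component of $\{\Theta\ne0\}$, let $\epsilon$ be the sign of $\Theta$ on it, and put $\widetilde D(u):=-\epsilon\log\frac{e(u-u_0)}{u_1-u_0}$. This function has mean zero on the component, and $|\Theta|/u\le-\Theta\widetilde D'$ there. Integrating by parts again, we see that the component contributes at most
\[
\int_{u_0}^{u_1}\big(\theta\widetilde D-\phi^*(\theta)\big)\le\int_{u_0}^{u_1}\phi(\widetilde D)=(u_1-u_0)\cdot
\begin{cases}\Gamma(\lambda,(1-\lambda)/t)&\colon\epsilon=1\\ \Gamma((1-\lambda)/t,\lambda)&\colon\epsilon=-1.\end{cases}
\]

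It remains to show that $\Gamma(A,B)\le-\log v(t)$ if $A,B>0$ and $tA+B=1$. For $A\ge B$ this holds because $A+tB\le1$. For $q:=A/B<1$ it suffices to prove $\Gamma(A,B)\le\Gamma(B,A)$. Let $\zeta+1$ be a standard exponential random variable. The function $\chi(z):=\log(1+qe^z)-\log(1+qe^{-z})$ is odd, and it is convex on $[0,\infty)$ since $4\chi''(z)=\cosh^{-2}\frac{z+\log q}{2}-\cosh^{-2}\frac{z-\log q}{2}$. As $\IE\zeta=0$,
\[
\Gamma(B,A)-\Gamma(A,B)=\IE\chi(\zeta)=\int_0^\infty\chi''(s)\big[\IE(\zeta-s)_+-\IE(-\zeta-s)_+\big]\dd s.
\]
The bracket equals $s-2e^{-1}\sinh s\ge0$ for $s\le1$ and $e^{-1-s}$ for $s\ge1$.
\end{proof}

For matrices the relevant mean is
\[
G(f):=\exp\Big(\int_0^12s\log f(s)\dd s\Big).
\]
We write $h\prec f$ if $\int_s^1h\le\int_s^1f$ for all $s\in(0,1)$. The last step of the following proof compares Lipschitz functions with monotone ones, in the spirit of \cite{BH96}.

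\begin{lemma}\label{lem:mat1d}
Let $1\le t\le\sqrt e$ and $f,g\in\cQ$ with $G(f)=1$ and $G(g)=t$. Then there is $h\in\cQ$ with $h\prec f$, $h\prec g$ and $G(h)\ge w(t)$. If $t=\sqrt e$, then $f\prec g$.
\end{lemma}

\begin{proof}
\emph{Step 1: Construction of $h$.} For $r>0$ let $\sigma_f(r)$ be the length of the interval $\{s\colon f(s)>rs\}$, and put
\[
\Phi_f(r):=2\int_0^1\min(f(s),rs)\dd s=\int_0^r\sigma_f^2.
\]
This function is bounded and concave, and $\Phi_f(r)<r$ exactly if $r>f(1)$. We have
\begin{equation}\label{eq:legendre}
2\int_s^1f=\max_{r>0}\big(\Phi_f(r)-rs^2\big),
\end{equation}
the maximum being attained at $r=f(s)/s$. For $r\ge f(1)$ the quantity $r\sigma_f(r)=f(\sigma_f(r))$, where $f(0):=0$, is non-increasing. In other words, $\Phi_f$ is a concave function of $1/r$ on this range.

Let $\Phi:=\min(\Phi_f,\Phi_g)$ and $r_0:=\min(f(1),g(1))$. Then $\Phi$ is concave and equals $r$ on $(0,r_0]$. It is also concave in $1/r$ for $r\ge r_0$, because near a point $r>r_0$ only those of $\Phi_f,\Phi_g$ matter whose value at $r$ is less than $r$. Write $\sigma^2$ for the right derivative of $\Phi$. Thus $\sigma$ decreases to zero and $r\sigma(r)$ is non-increasing on $[r_0,\infty)$. Define
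\[
h(s):=s\min\{r\colon\sigma(r)\le s\}\quad(0<s<1),\qquad h(1):=h(1-).
\]
The ratio $h(s)/s$ is non-increasing and at least $r_0$. If $s<s'<1$ and $r':=h(s')/s'\le r<h(s)/s$, then $rs<r\sigma(r)\le r'\sigma(r')\le h(s')$. Hence $h$ is non-decreasing, so $h\in\cQ$. By construction $\Phi_h=\Phi$, and \eqref{eq:legendre} gives $h\prec f$ and $h\prec g$.

\emph{Step 2: Quantiles.} Let $S$ have density $2s$ on $(0,1)$ and let $\xi$ be an independent standard exponential variable. The variable $\log(f(S)/S)+\xi$ has mean $\log G(f)+3/2$ and distribution function $P_f(z)=1-e^{-z}\Phi_f(e^z)$. Let $Q_f$ be its quantile function. Then $Q_h=\min(Q_f,Q_g)$, so $D:=Q_f-Q_g$ satisfies
\[
\int_0^1D=-\log t\qquad\text{and}\qquad\int_0^1D_+=-\log G(h).
\]
Let $r=e^z>f(1)$ and abbreviate $\sigma_f=\sigma_f(r)$. Since $f(s)\ge r\sigma_f$ for $s>\sigma_f$,
\[
P_f(z)=\frac2r\int_{\sigma_f}^1(rs-f(s))\dd s\le(1-\sigma_f)^2.
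\]
Moreover, $P_f'=1-P_f-\sigma_f^2$ almost everywhere. Therefore $2\sqrt{P_f}(1-\sqrt{P_f})\le P_f'\le1-P_f$, and $Q_f$ is locally Lipschitz with
\[
\frac1{1-u}\le Q_f'(u)\le\frac1{2\sqrt u(1-\sqrt u)}.
\]
The same bounds hold for $Q_g$. Subtracting them, we get $|D'|\le H'$ for the concave function $H(u):=\log(1+\sqrt u)$, which has $\int_0^1H=1/2$.

\emph{Step 3: The extremal $D$.} Let $E:=\{D>0\}$, $p:=\min(|E|,1-|E|)$ and $\Theta(u):=\pm(|E\cap(0,u)|-|E|u)$, with the sign chosen so that $-p\le\Theta'\le1-p$. Since $t\ge1$, integration by parts gives
\[
\int_0^1D_+=\int_0^1(\mathbf 1_E-|E|)D-|E|\log t\le\int_0^1|\Theta|H'-p\log t.
\]
On a component $(u_0,u_1)$ of $\{\Theta\ne0\}$, the function $|\Theta|$ is bounded by the tent $\min((1-p)(u-u_0),p(u_1-u))$ or by its mirror image. As $p\le1/2$, the tent dominates its mirror image on the left half of the component. It therefore has the larger integral against the decreasing function $H'$. Each of these tents is at most $\min((1-p)u,p(1-u))$, whence
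\begin{align*}
\int_0^1D_+&\le\int_0^1\min\big((1-p)u,p(1-u)\big)H'(u)\dd u-p\log t=\int_0^p\Big(\frac12-\log t-H\Big)\\
&\le\int_0^1\Big(\frac12-\log t-H\Big)_+=\int_0^{\sqrt e/t-1}\frac{s^2}{1+s}\dd s=-\log w(t).
\end{align*}
This proves $G(h)\ge w(t)$. If $t=\sqrt e$, we obtain $Q_f\le Q_g$, hence $\Phi_f\le\Phi_g$ and $f\prec g$.
\end{proof}

The last display also shows that $w(t)<1$ for $1\le t<\sqrt e$.

\section{Proof of Theorem \ref{thm:vec}}\label{sec:vec}

We work with the gaps $y_k(z):=z_k^*-z_{k+1}^*$, where $z_{n+1}^*:=0$. These coordinates also underlie the probabilistic representation of Lorentz balls in \cite{KPS25}. The set $K_X:=\{y(z)\colon z\in\B_X^n\}$ is convex, $\vol_n(\B_X^n)=2^nn!\,\vol_n(K_X)$, and $\|z\|_{(r)}=\sum_k\min(k,r)y_k(z)$.

Call $W$ a \emph{weight} of $X$ if it is the vector of partial sums of a subgradient of $\|\cdot\|_X$ at a point with $z_1>\dots>z_n>0$. By symmetry such a subgradient is non-negative and non-increasing, so $W$ is quasi-concave. Every weight satisfies $\sum_kW_ky_k(z)\le\|z\|_X$ for all $z$, and if all gaps of $z$ are positive, equality holds for some weight. In particular,
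\[
K_X\subset\Sigma_W:=\Big\{y\ge0\colon\sum_kW_ky_k\le1\Big\},\qquad\vol_n(\Sigma_W)=\frac1{n!\prod_kW_k}.
\]

\begin{lemma}\label{lem:simplex}
Every symmetric norm $X$ has a weight $V$ with $\vol_n(K_X)\ge e^{-n^{0.6}}\vol_n(\Sigma_V)$, provided that $n$ exceeds an absolute constant.
\end{lemma}

\begin{proof}
Let $y^\circ$ maximize $\prod_ky_k$ on $K_X$ and put $V_k:=1/(ny_k^\circ)$. Optimality gives $\sum_kV_ky_k\le1$ on $K_X$, with equality at $y^\circ$. Since all $y_k^\circ$ are positive, $V$ is a weight.

Let $\eta:=1+n^{-1/2}$ and split $\{1,\dots,n\}$ into $O(\sqrt n\log n)$ intervals $I$ with $\max I\le\eta\min I$. On each of them $V_k$ and $\min(k,r)$ vary by a factor of at most $\eta$. Suppose that $y\ge0$ and $\sum_{k\in I}V_ky_k\le|I|/n$ for all $I$. Then $\sum_k\min(k,r)y_k\le\eta^2\sum_k\min(k,r)y_k^\circ$ for all $r$, so $y\in\eta^2K_X$. Using $(q/e)^q\le q!\le eq(q/e)^q$, we obtain
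\[
\frac{\vol_n(K_X)}{\vol_n(\Sigma_V)}\ge\eta^{-2n}\,n!\prod_I\frac{(|I|/n)^{|I|}}{|I|!}\ge\eta^{-2n}\prod_I\frac1{e|I|}\ge e^{-C\sqrt n\log^2n}.\qedhere
\]
\end{proof}

In the rest of this section we scale $X$ and $Y$ so that their unit balls have volume $2^n$. All their weights then satisfy $\prod_kW_k\le1$. Put $\kappa:=(n!)^{1/n}=\frac ne(1+O(n^{-1}\log n))$, so that the scaled $\ell_1$-ball is $\kappa\B_1^n$.

\begin{proof}[Proof of Theorem \ref{thm:vec}(a)]
Apply Lemma \ref{lem:simplex} to the norm $\max(\|\cdot\|_X,\|\cdot\|_Y/t)$. By the formula for the subdifferential of a maximum, $V=\lambda W+(1-\lambda)W'/t$ with $\lambda\in[0,1]$ and weights $W$ of $X$ and $W'$ of $Y$. By \eqref{eq:riemann}, Lemma \ref{lem:vec1d} applies to $f_W$ and $f_{W'}$, and
\[
\frac1n\log\vol_n(\D_X^n\cap t\D_Y^n)\ge-\frac1n\sum_k\log V_k-o(1)=-\int_0^1\log f_V-o(1)\ge\log v(t)-o(1).
\]
Conversely, fix $\lambda\in[0,1]$ and let $V_k:=\lambda k/\kappa+(1-\lambda)/t$. The gaps of every point of $\kappa\B_1^n\cap t\B_\infty^n$ lie in $\Sigma_V$, so $\vol_n(\D_1^n\cap t\D_\infty^n)\le\prod_kV_k^{-1}$. Taking $n$th roots, letting $n\to\infty$ and minimizing over $\lambda$ gives the matching upper bound.
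\end{proof}

Lemma \ref{lem:simplex} is too coarse to control the few largest coordinates. For them we use a correlation inequality on the ordered simplex $\mathcal T_k:=\{s_1\ge\dots\ge s_k\ge0,\ \sum_is_i=1\}$. A set $F\subset\mathcal T_k$ is called \emph{hereditary} if it contains, together with $s$, every point of $\mathcal T_k$ majorized by $s$.

\begin{lemma}\label{lem:corr}
Let $k\ge2$, let $S$ be uniform on $\mathcal T_k$ and let $F$ be a hereditary Borel set. Then $\IP[S\in F\mid S_1\le r]$ is non-increasing in $r>1/k$. In particular, $\IP[S\in F,\ S_1\le r]\ge\IP[S\in F]\,\IP[S_1\le r]$.
\end{lemma}

\begin{proof}
It suffices to show that $\IP[S\in F\mid S_1=r]$ is non-increasing on $(1/k,1)$. This is clear for $k=2$, and we proceed by induction. Given $S_1=r$, the vector $S$ is distributed as $(r,(1-r)S')$, where $S'$ is uniform on $\mathcal T_{k-1}$ and conditioned on $S_1'\le r/(1-r)$. For $r<r'$ the set $F':=\{s'\in\mathcal T_{k-1}\colon(r',(1-r')s')\in F\}$ is hereditary. Hence
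\[
\IP[S\in F\mid S_1=r']=\IP\Big[S'\in F'\,\Big|\,S_1'\le\frac{r'}{1-r'}\Big]\le\IP\Big[S'\in F'\,\Big|\,S_1'\le\frac r{1-r}\Big]\le\IP[S\in F\mid S_1=r].
\]
The last step uses that $(r',(1-r')s')$ majorizes $(r,(1-r)s')$ if $s_1'\le r/(1-r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vec}(b)]
If $Z$ is uniform on $\B_1^n$, then $\IP[n\|Z\|_\infty\le\log n+x]\to\exp(-e^{-x})$ by \cite[Theorem 1.1(c)]{KPT19}. This gives the limit for the pair $(\ell_1,\ell_\infty)$ and thus the upper bound.

Now let $Z$ be uniform on $\B_X^n$, so that $\vol_n(\D_X^n\cap t\D_Y^n)=\IP[\|Z\|_Y\le t]$. Take $V$ from Lemma \ref{lem:simplex} and put $\xi_j:=nV_jy_j(Z)$ and $\rho_j:=j/(\kappa V_j)$. The vector $\rho$ is quasi-concave with $\prod_j\rho_j\le e^{n^{0.6}}$. Almost surely,
\begin{equation}\label{eq:sup}
\frac n\kappa\sup_Y\|Z\|_Y\le\sup_W\sum_{j=1}^n\frac{W_j\rho_j}{j}\,\xi_j,
\end{equation}
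where $W$ runs over the quasi-concave vectors with $\prod_jW_j\le1$. Every quasi-concave $a\in\IR^n$ satisfies $\prod_ia_i\ge a_j^n\,j!/j^j\ge a_j^ne^{-j}$. Hence
\begin{equation}\label{eq:pointwise}
\log W_j\le j/n\qquad\text{and}\qquad\log\rho_j\le j/n+n^{-0.4}.
\end{equation}

Let $k:=\lfloor n^{0.9}\rfloor$ and $\delta:=n^{-0.1}$, and let $\Omega$ be the event that $|\sum_{j\le r}\xi_j-r|\le\delta r$ for all $k\le r\le n$. If the gaps were uniform on $\Sigma_V$, the sums $\frac1n\sum_{j\le r}\xi_j$ would be uniform order statistics. By Chernoff's bound $\Omega$ would then fail with probability at most $2ne^{-cn^{0.7}}$. Lemma \ref{lem:simplex} therefore gives $\IP[\Omega]\to1$.

We first treat the indices $j>k$ in \eqref{eq:sup}. The sequence $\pi_j:=W_j\rho_j$ is non-decreasing and bounded by $e^3$, and $\pi_j/j^2$ is non-increasing. Thus $\pi_j/j$ has increments $O(j^{-2})$, and summation by parts shows that on $\Omega$
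\[
\sum_{j>k}\frac{\pi_j}{j}\,\xi_j=\log\frac nk+\sum_{j>k}\frac{\pi_j-1}{j}+O(\delta\log n).
\]
We claim that the last sum is at most $o(1)$. By \eqref{eq:pointwise} we have $(\pi_j-1)_+\le C(\log\pi_j)_+\le Cj/n$ for $j>k$. Let $l:=\lfloor n^{0.95}\rfloor$. If $\pi_l\le1-(\log n)^{-1/2}$, the sum is at most $C-c\sqrt{\log n}<0$. Otherwise
\[
\sum_j(\log\pi_j)_+\le n^{0.6}+\sum_j(\log\pi_j)_-\le n^{0.6}+3l\log n+\frac{2n}{\sqrt{\log n}}=o(n).
\]
Splitting at $j=\eps n$ then bounds the sum by $C\eps+o(1)/\eps$ for every $\eps>0$. This proves the claim.

For the indices $j\le k$ put $R:=\sum_{i\le k}(Z_i^*-Z_{k+1}^*)$ and $S_i:=(Z_i^*-Z_{k+1}^*)/R$. On $\Omega$, \eqref{eq:pointwise} gives $\frac n\kappa R=\sum_{j\le k}\rho_j\xi_j\le(1+O(\delta))k$. So these indices contribute at most $W_k\frac n\kappa RS_1\le(1+O(\delta))kS_1$. Altogether,
\begin{equation}\label{eq:final}
\frac n\kappa\sup_Y\|Z\|_Y\le(1+O(\delta))\,kS_1+\log\frac nk+o(1)\qquad\text{on }\Omega.
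\end{equation}
Given $R$ and $Z_{k+1}^*,\dots,Z_n^*$, the vector $S$ is uniform on a subset of $\mathcal T_k$, which is hereditary by the dominance principle. By Lemma \ref{lem:corr}, $S_1$ is stochastically dominated by $\max_{i\le k}E_i/\sum_{i\le k}E_i$, where the $E_i$ are independent standard exponential variables. Hence $\IP[kS_1\le\log k+x]\ge\exp(-e^{-x})-o(1)$ for every $x$. Inserting this and the asymptotics of $\kappa$ into \eqref{eq:final} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:mat}}\label{sec:mat}

Put $d:=d_n$, $m:=\lfloor\sqrt n\rfloor$, $\eps_n:=n^{-1/2}\log n$ and $p_j:=2j/(m(m+1))$ for $1\le j\le m$. Let $J$ be the adjacency matrix of the cycle on $m$ vertices. Its eigenvalues are $2\cos(2\pi i/m)$. For $b\in\IR^m$ define the $n\times n$ matrix
\[
M(b):=b_1J\oplus\dots\oplus b_mJ\oplus0.
\]
Then $b\mapsto\|M(b)\|_X$ is a symmetric norm on $\IR^m$. We call the maximizer $a=a^X$ of $\sum_jp_j\log a_j$ over the positive part of its unit ball the \emph{profile} of $X$. Optimality gives $\|M(a)\|_X=1$ and
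\begin{equation}\label{eq:opt}
\sum_jp_j\frac{b_j}{a_j}\le\|M(b)\|_X\qquad\text{for all }b\ge0.
\end{equation}
The profile is non-decreasing by the rearrangement inequality. Applying \eqref{eq:opt} to $a$ with the entries $i<j$ exchanged shows that $p_i/a_i\le p_j/a_j$ if $a_i<a_j$, and this is trivial if $a_i=a_j$. So $a$ is quasi-concave, and we put $f_X:=f_a\in\cQ$.

The next two lemmas show that the profile determines the volume radius and controls all unitarily invariant norms of a typical point.

\begin{lemma}\label{lem:volume}
Uniformly over all symmetric norms $X$,
\[
\Big(\frac{\vol_{\beta,n}(\B_{X,\beta}^n)}{\vol_{\beta,n}(\B_{\infty,\beta}^n)}\Big)^{1/d}=2G(f_X)\big(1+O(\eps_n)\big).
\]
\end{lemma}

\begin{lemma}\label{lem:typical}
Let $\eta>0$ and let $Z$ be uniform on $\B_{X,\beta}^n$. Then, uniformly in $X$,
\[
\lim_{n\to\infty}\IP\big[\|Z\|_Y\le(1+\eta)\|M(a^X)\|_Y\text{ for all symmetric norms }Y\big]=1.
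\]
\end{lemma}

\begin{remark}
The spectrum of $M(a)$ approximates a mixture of arcsine laws. Such representations are classical for equilibrium measures in an external field \cite{BR99}. Our proofs use the tridiagonal model of \cite{DE02}. For $\beta$-ensembles with convex polynomial potentials, its convexity and its approximation by locally constant matrices were exploited in \cite{KRV16}.
\end{remark}

We first deduce the theorem from these lemmas.

\begin{proof}[Proof of Theorem \ref{thm:mat}]
For $h\in\cQ$ let $\hat h_j:=m\int_{(j-1)/m}^{j/m}h$. Quasi-concavity gives
\begin{equation}\label{eq:cells}
\Big(1-\frac1{2j}\Big)h(j/m)\le\hat h_j\le h(j/m).
\end{equation}
By \eqref{eq:riemann}, \eqref{eq:cells} and $p_j=(2j-1)/m^2+O(m^{-2})$, both $\sum_jp_j\log h(j/m)$ and $\sum_jp_j\log\hat h_j$ equal $\log G(h)+O(\eps_n)$. If $h\prec f_X$, then $\|M(\hat h)\|_X\le1$ by the dominance principle.

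By Lemma \ref{lem:volume} we can scale $X$ and $Y$ so that their matrix balls have equal volume and $G(f_X)$ and $G(f_Y)$ are both $1+O(\eps_n)$. For the norm $\|\cdot\|_N:=\max(\|\cdot\|_X,\|\cdot\|_Y/t)$ the same lemma gives
\[
\vol_{\beta,n}(\D_{X,\beta}^n\cap t\D_{Y,\beta}^n)^{1/d}=G(f_N)(1+O(\eps_n)).
\]
Let $1\le t\le\sqrt e$ and apply Lemma \ref{lem:mat1d} to $f_X/G(f_X)$ and $tf_Y/G(f_Y)$. The resulting $h$ satisfies $\|M(\hat h)\|_N\le1+O(\eps_n)$. By the maximality of the profile of $N$, we get $G(f_N)\ge w(t)-O(\eps_n)$. This is the lower bound in (a).

If $X$ and $Y$ are multiples of $\ell_1$ and $\ell_\infty$, their profiles are linear and constant, respectively. Thus $a_j^X=(1+o(1))\sqrt e\,j/m$ and $a_j^Y=1+o(1)$. It follows that $f_N=(1+o(1))h$ for a function $h$ with $\int_0^1h\le\sqrt e/2$ and $h\le t$. Let $s_0:=2-\sqrt e/t$ and $h_0(s):=t\min(1,s/s_0)$. Then $\int_0^1h_0=\sqrt e/2$, $G(h_0)=w(t)$ and
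\[
\log\frac{G(h)}{G(h_0)}\le\int_0^1\frac{2s}{h_0}(h-h_0)\dd s=\frac2t\int_0^1\big(s_0+(s-s_0)_+\big)(h-h_0)\dd s\le0.
\]
This completes (a). Since $w(t)<1$ for $1\le t<\sqrt e$ and $I_{n,\beta}$ is monotone, the first case of (b) follows as well.

For arbitrary $X$ and $Y$, the last assertion of Lemma \ref{lem:mat1d} gives $f_X\prec(\sqrt e+o(1))f_Y$. By Chebyshev's sum inequality, $\sum_{j\ge i}a_j^X/j\le O(\eps_n)\sum_{j\ge i}a_j^X$ for all $i$. Together with \eqref{eq:cells} this yields $\sum_{j\ge i}a_j^X\le(\sqrt e+o(1))\sum_{j\ge i}a_j^Y$ for all $i$, and hence $\|M(a^X)\|_Y\le\sqrt e+o(1)$. For $t>\sqrt e$, Lemma \ref{lem:typical} now shows that $\IP[\|Z\|_Y\le t]\to1$, uniformly in $X$ and $Y$.
\end{proof}

It remains to prove the two lemmas. We now scale $X$ so that $a_m=1$, which implies $j/m\le a_j\le1$. Since $\|J\|_1\ge\|J\|_2^2/\|J\|_\infty=m$, we have $\|M(a)\|_1\ge n/4$, while $\|M(a)\|_\infty=2$. The general bounds $n^{-1}\|A\|_1\|\mathrm{Id}\|_X\le\|A\|_X\le\|A\|_\infty\|\mathrm{Id}\|_X$, applied to $M(a)$, give $1/2\le\|\mathrm{Id}\|_X\le4$. Hence
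\begin{equation}\label{eq:compare}
\frac{\|A\|_1}{2n}\le\|A\|_X\le4\|A\|_\infty.
\end{equation}

Let $T(x,y)$ be the real symmetric tridiagonal matrix with diagonal $x\in\IR^n$ and off-diagonal $y\in[0,\infty)^{n-1}$. Put $\Delta(\lambda):=\prod_{i<j}|\lambda_i-\lambda_j|$ and $\Pi(y):=\prod_ky_k^{\beta k-1}$. For every symmetric measurable function $F\ge0$,
\begin{equation}\label{eq:DE}
\int_{H_n(\mathbb F_\beta)}F(\lambda(A))\dd A=c_{n,\beta}\int_{\IR^n}F(\lambda)\Delta(\lambda)^\beta\dd\lambda=c_{n,\beta}'\iint F\big(\lambda(T(x,y))\big)\Pi(y)\dd x\dd y,
\end{equation}
with constants independent of $F$. The first identity is Weyl's integration formula. The second is \cite[Theorem 2.12]{DE02}, after dividing by the Gaussian weight and reversing the order of the basis.

We use that pinchings and compressions do not increase unitarily invariant norms \cite[Chapter IV]{Bha97}. Also, $\|T(0,y)\|_X\le\|T(x,y)\|_X$, because $T(-x,y)$ is conjugate to $-T(x,y)$. Let $E_j:=\{(j-1)m+1,\dots,jm-2\}$ and
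\[
b_j:=\frac1m\sum_{k\in E_j}y_k,\qquad\tau_j:=\frac1m\sum_{i=(j-1)m+1}^{jm}x_i.
\]
Delete from $T(x,y)$ the $y_k$ with $k\notin\bigcup_jE_j$ and the $x_i$ with $i>m^2$. Then average over the cyclic shifts within each of the $m$ diagonal blocks. Doing the same for $T(0,y)$, we find
\begin{equation}\label{eq:average}
\Big\|\bigoplus_j(b_jJ+\tau_j\mathrm{Id})\oplus0\Big\|_X\le\|T(x,y)\|_X\qquad\text{and}\qquad\|M(b)\|_X\le\|T(x,y)\|_X.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:volume}]
Let $\mathcal K:=\{(x,y)\colon\|T(x,y)\|_X\le1\}$, let $\mu$ be the measure with density $\Pi$, and put $\gamma:=\prod_ja_j^{p_j}=G(f_X)(1+O(\eps_n))$. The profile of the operator norm is constant and equal to $1/2$. By \eqref{eq:DE} it therefore suffices to show that $\mu(\mathcal K)^{1/d}=\gamma(1+O(\eps_n))$. Note that
\[
\frac{\beta k-1}{d}=\frac{p_j}{m}+O(m^{-3})\qquad\text{for }k\in E_j.
\]
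At most $4m$ indices $k$ lie in no $E_j$, and for them we use $0\le(\beta k-1)/d=O(1/n)$.

Put $y_k^\circ:=a_j$ for $k\in E_j$ and $y_k^\circ:=0$ otherwise. Then $T(0,y^\circ)$ is a compression of $M(a)$. By \eqref{eq:compare}, the box
\[
\mathcal R:=(1+12/n)^{-1}\big\{(x,y)\colon|x_i|\le1/n,\ 0\le y_k-y_k^\circ\le1/n\text{ for all }i,k\big\}
\]
lies in $\mathcal K$. Integrating $\Pi$ over it and using $|\log a_j|\le\log m$ gives $\mu(\mathcal R)\ge\gamma^de^{-Cd\eps_n}$.

On $\mathcal K$ all coordinates are bounded by $2n$, so its Lebesgue measure is at most $e^{Cn\log n}$. For $k\in E_j$ the number $z_k:=y_k/a_j+1/n$ has $|\log z_k|=O(\log n)$. Using $\log z_k\le z_k-1$, we get on $\mathcal K$
\[
\frac1d\log\Pi(y)\le\sum_j\frac{p_j}{m}\sum_{k\in E_j}\log(a_jz_k)+O(\eps_n)\le\log\gamma+\Big(\sum_jp_j\frac{b_j}{a_j}-1\Big)+O(\eps_n).
\]
The bracket is non-positive by \eqref{eq:opt} and \eqref{eq:average}. Thus $\mu(\mathcal K)\le\gamma^de^{Cd\eps_n}$.
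\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:typical}]
It suffices to consider an arbitrary sequence of norms $X=X_n$. We write $o_{\IP}$ and $O_{\IP}$ for orders in probability. By \eqref{eq:DE} we may take $Z=T(x,y)$, where $(x,y)$ is distributed according to the normalized restriction of $\mu$ to $\mathcal K$. The estimates in the previous proof show that
\begin{equation}\label{eq:byproduct}
\IP[\mathcal R]\ge e^{-Cd\eps_n}\qquad\text{and}\qquad\IP\Big[\sum_jp_j\frac{b_j}{a_j}\ge1-C\eps_n\Big]\to1.
\end{equation}
The vector $\lambda:=\lambda(Z)$ has density proportional to $\Delta^\beta$ on the convex set $\mathcal L:=\{\lambda_1\ge\dots\ge\lambda_n,\ \|\lambda\|_X\le1\}$.

\emph{Step 1: There are no outliers.} Let $\bar\lambda_k$ be the mean of $\lambda_1,\dots,\lambda_k$ and $L_k:=\bar\lambda_k+8$. Since $\|\lambda\|_1\le2n$, we have $L_k\ge6$, and $\lambda_j\ge-8$ for $j\le3n/4$. For $2\le k\le n/2$ consider the linear map which replaces $\lambda_i$ by $(\lambda_i+\bar\lambda_k)/2$ for $i\le k$. It sends $\mathcal L$ into itself, has determinant $2^{1-k}$, and multiplies $\Delta$ by
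\[
2^{-\binom k2}\prod_{i\le k<j}\frac{1+r_{ij}}{2r_{ij}},\qquad\text{where}\quad r_{ij}:=\frac{\lambda_i-\lambda_j}{\bar\lambda_k-\lambda_j}.
\]
So the $\beta$th power of this factor has expectation at most $2^{k-1}$. Since $\sum_{i\le k}(r_{ij}-1)=0$, Jensen's inequality gives
\[
\IE\sum_{i\le k<j}\psi(r_{ij})\le k^2,\qquad\text{where}\quad\psi(r):=\log\frac{1+r}{2r}+\frac{r-1}2\ge c\,\frac{(r-1)^2}{1+|r-1|}.
\]
For $n/2<j\le3n/4$ we have $|r_{ij}-1|\ge|\lambda_i-\bar\lambda_k|/L_k$. We keep only these $j$ and apply Jensen's inequality to the convex increasing function $u^2/(1+u)$. For even $k$ this yields
\[
\IE\log\frac{L_{k/2}}{L_k}\le\IE\,\frac2k\sum_{i\le k}\frac{|\lambda_i-\bar\lambda_k|}{L_k}\le C\sqrt{k/n}.
\]
By summation, $\IE\log(L_1/L_k)\le C\sqrt{k/n}$ for all powers of two $k\le n/2$. Note that $L_1\ge L_k$, that $L_k\le16$ for $k>n/4$, and that $\lambda_1$ and $-\lambda_n$ have the same law. We conclude that
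\begin{equation}\label{eq:edge}
\|Z\|_\infty=O_{\IP}(1),\qquad\text{and}\qquad\lambda_1-\bar\lambda_k=o_{\IP}(1)\quad\text{for powers of two }k=o(n).
\end{equation}

\emph{Step 2: The trace is small.} We claim that for $b>0$, $\tau\in\IR$ and $k\le m$,
\begin{equation}\label{eq:gain}
\|bJ+\tau\mathrm{Id}\|_{(k)}\ge\Big(b-\frac{4\pi b}{m}+\frac{\tau^2}{20(b+|\tau|)}\Big)\|J\|_{(k)}.
\end{equation}
Let $s:=\pi k/(2m)\le\pi/2$. Up to an error of $2\pi b/m$, the number $k^{-1}\|bJ+\tau\mathrm{Id}\|_{(k)}$ is the largest mean of $|2b\cos\vartheta+\tau|$ over subsets of the circle of length $4s$. For $\tau=0$ this mean is $2b\sin(s)/s$. In general let $\alpha:=\tau/(5(b+|\tau|))$, and take the arcs centred at $0$ and $\pi$ with half-lengths $(1+\alpha)s$ and $(1-\alpha)s$. The mean over them is at least
\[
2b\frac{\sin s}{s}\cos(\alpha s)+\alpha\tau\ge2b\frac{\sin s}{s}-b\alpha^2s^2+\alpha\tau\ge2b\frac{\sin s}{s}+\frac{\alpha\tau}{2}.
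\]
Since $k\le\|J\|_{(k)}\le2k$, this proves \eqref{eq:gain}.

Dominance in all the norms $\|\cdot\|_{(k)}$ is preserved under direct sums. Thus \eqref{eq:gain}, \eqref{eq:average} and \eqref{eq:opt} give
\[
\sum_j\frac{p_j}{a_j}\Big(b_j-\frac{4\pi b_j}{m}+\frac{\tau_j^2}{20(b_j+|\tau_j|)}\Big)\le1.
\]
We have $a_j\le1$ and $b_j,|\tau_j|\le\|Z\|_\infty$, so \eqref{eq:byproduct} and \eqref{eq:edge} imply $\sum_jp_j\tau_j^2=O_{\IP}(\eps_n)$. By the Cauchy--Schwarz inequality, $\frac1m\sum_j|\tau_j|=O_{\IP}(\sqrt{\eps_n\log n})$. At most $2m$ diagonal entries lie outside the blocks, and therefore $\operatorname{tr}Z=o_{\IP}(n)$.

\emph{Step 3: The bulk of the spectrum.} Let $\lambda^\circ$ maximize $\Delta$ on $\mathcal L$. On the subset $(1-1/n)\lambda^\circ+\mathcal L/n$ of $\mathcal L$ we have $\Delta\ge e^{-n}\Delta(\lambda^\circ)$. Hence
\[
\IP[\Delta(\lambda)<e^{-u}\Delta(\lambda^\circ)]\le n^ne^{\beta(n-u)}.
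\]
For $u:=Cn^2\eps_n$ with $C$ large, this tends to zero and is smaller than $\IP[\mathcal R]$. So some point of $\mathcal R$ has a spectrum $\lambda'$ with $\Delta(\lambda')\ge e^{-u}\Delta(\lambda^\circ)$. The corresponding matrix has operator norm at most $3$ and trace $O(1)$, and it differs from $M(a)$ by $O(m)$ in trace norm. Lidskii's theorem \cite[Chapter III]{Bha97} gives $\|\lambda'-\lambda(M(a))\|_1=O(m)$.

By convexity of $\mathcal L$ we have $\Delta((\lambda+\lambda')/2)\le\Delta(\lambda^\circ)$. Apply the inequality $\log\frac{A+B}{2\sqrt{AB}}\ge\frac12\big(\frac{A-B}{A+B}\big)^2$ to $A=\lambda_i-\lambda_j$ and $B=\lambda_i'-\lambda_j'$, and sum over $i<j$. With $\nu:=\lambda-\lambda'$ we obtain, with probability tending to one,
\[
n\sum_i\nu_i^2-\Big(\sum_i\nu_i\Big)^2=\sum_{i<j}(\nu_i-\nu_j)^2\le2u\,(2\|Z\|_\infty+6)^2.
\]
By Steps 1 and 2 this gives $\sum_i\nu_i^2=o_{\IP}(n)$, and consequently
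\begin{equation}\label{eq:bulk}
\|\lambda-\lambda(M(a))\|_1=o_{\IP}(n).
\end{equation}

\emph{Step 4: Conclusion.} Choose powers of two $k_n=o(n)$ such that the left side of \eqref{eq:bulk} is $o_{\IP}(k_n)$. Then $\bar\lambda_{k_n}\le2+o_{\IP}(1)$, and \eqref{eq:edge} and symmetry give $\|Z\|_\infty\le2+o_{\IP}(1)$. Since $a_j\ge j/m$, there is $\delta>0$, depending only on $\eta$, such that at least $\delta n$ of the eigenvalues $2a_j\cos(2\pi i/m)$ of $M(a)$ exceed $2/(1+\eta/2)$. Thus, with probability tending to one,
\[
\|Z\|_{(k)}\le(1+\eta)\|M(a)\|_{(k)}
\]
holds for all $k\le\delta n$. For all $k>\delta n$ the same follows from \eqref{eq:bulk}, because $\|M(a)\|_{(k)}\ge\frac kn\|M(a)\|_1\ge\delta n/4$. The dominance principle finishes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bha97}
R.~Bhatia.
\newblock {\em Matrix Analysis}, volume 169 of {\em Graduate Texts in Mathematics}.
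\newblock Springer, New York, 1997.

\bibitem{BH96}
S.~G. Bobkov and C.~Houdr\'e.
\newblock Variance of Lipschitz functions and an isoperimetric problem for a class of product measures.
\newblock {\em Bernoulli}, 2(3):249--255, 1996.

\bibitem{BR99}
V.~S. Buyarov and E.~A. Rakhmanov.
\newblock Families of equilibrium measures in an external field on the real axis.
\newblock {\em Sb. Math.}, 190(6):791--802, 1999.

\bibitem{DE02}
I.~Dumitriu and A.~Edelman.
\newblock Matrix models for beta ensembles.
\newblock {\em J. Math. Phys.}, 43(11):5830--5847, 2002.

\bibitem{KP21}
Z.~Kabluchko and J.~Prochno.
\newblock The maximum entropy principle and volumetric properties of Orlicz balls.
\newblock {\em J. Math. Anal. Appl.}, 495(1):124687, 2021.

\bibitem{KPS25}
Z.~Kabluchko, J.~Prochno, and M.~Sonnleitner.
\newblock A probabilistic approach to Lorentz balls.
\newblock {\em J. Funct. Anal.}, 288(1):110682, 2025.

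\bibitem{KPT19}
Z.~Kabluchko, J.~Prochno, and C.~Th\"ale.
\newblock High-dimensional limit theorems for random vectors in $\ell_p^n$-balls.
\newblock {\em Commun. Contemp. Math.}, 21(1):1750092, 2019.

\bibitem{KPT20}
Z.~Kabluchko, J.~Prochno, and C.~Th\"ale.
\newblock Intersection of unit balls in classical matrix ensembles.
\newblock {\em Israel J. Math.}, 239(1):129--172, 2020.

\bibitem{KRV16}
M.~Krishnapur, B.~Rider, and B.~Vir\'ag.
\newblock Universality of the stochastic Airy operator.
\newblock {\em Comm. Pure Appl. Math.}, 69(1):145--199, 2016.

\bibitem{MP26}
S.~Matzberger and J.~Prochno.
\newblock Large deviations and the asymptotic geometry of Lorentz balls.
\newblock arXiv:2611.20761, 2026.

\bibitem{SS91}
G.~Schechtman and M.~Schmuckenschl\"ager.
\newblock Another remark on the volume of the intersection of two $L_p^n$ balls.
\newblock In {\em Geometric Aspects of Functional Analysis (1989--90)}, volume 1469 of {\em Lecture Notes in Math.}, pages 174--178. Springer, Berlin, 1991.

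\bibitem{Sch82}
C.~Sch\"utt.
\newblock On the volume of unit balls in Banach spaces.
\newblock {\em Compositio Math.}, 47(3):393--407, 1982.

\bibitem{ST23}
M.~Sonnleitner and C.~Th\"ale.
\newblock A note on critical intersections of classical and Schatten $p$-balls.
\newblock arXiv:2308.10635, 2023.

\bibitem{WZ26}
S.~Wang and Q.~Zeng.
\newblock Volume asymptotics of Schatten ball intersection and difference.
\newblock arXiv:2611.41258, 2026.

\end{thebibliography}

\end{document}
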